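# On the rhythms of finite state machines in random environments

Claude

*Autonomous unpublished manuscript*

**Abstract:** A deterministic machine, whose state is the last $k$ bits of a binary Markov chain, copies the next bit to its output whenever it predicts a 0. Ratsaby bounded the fluctuations of the frequency of 1 in this output. We ask whether the output can have a rhythm, that is, how large its power spectrum can be at a frequency $\theta$.

We answer this in every positive Markov environment that is not i.i.d. Although the machine has $2^k$ states, the worst case is governed by the position of $\theta$ among the Farey fractions of order about $k$. It has order $k^3$ when $\theta$ is badly approximable, and its upper growth exponent is the irrationality exponent of $\theta$ plus one. At a rational $\theta\in(0,1)$ the spectrum can be infinite. Its largest finite value has order $1/p_k$, where $p_k\le 2^{-k}$ is the probability of the rarest $k$-bit word.

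**Keywords and phrases:** Subsequence selection, Markov chain, frequency instability, power spectrum, Farey fractions, de Bruijn graph.

## 1. Introduction

The subject of this paper is the order that a deterministic system can impose on a random input just by choosing which symbols to keep. We use the model of Ratsaby [11, 12]. The environment is a binary Markov chain. The system remembers the last $k$ bits, predicts the next one, and copies it to the output if the prediction is 0. For a system trained on a sample of the environment, [12] bounds the deviation of the output's frequency of 1 from its probability by $O(\sqrt{2^k/n})$, where $n$ is the length of the input.

A count of 1 bits can miss a much stronger departure from randomness. Suppose that a 1 has probability $0.1$ after 01, probability $0.4$ after 10, and probability $0.6$ after 00 and after 11. The optimal predictor selects after 01 and after 10. These two words alternate in every binary sequence, so the biases of the output bits alternate forever between $0.1$ and $0.4$. The environment forgets its past exponentially fast and the system forgets it in two steps, yet the output keeps a perfect beat.

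We ask which rhythms a system of order $k$ can produce, and how strongly. The answer is arithmetic. At frequency zero, the case of [12], the power of the output is $O(k)$ by a standard mixing estimate. At a frequency such as $\sqrt2-1$, the worst case has order $k^3$. At a nonzero rational frequency it is infinite, and even its largest finite value is exponential in $k$. In particular, deviations of order at least $\sqrt{2^k/n}$ do occur if one counts every second output bit.

Selection amounts to inducing the shift on a set, in the sense of Kakutani [5]. Conze [1] and Hansel [3] showed that inducing on a suitable measurable set can create any prescribed eigenvalue, with no restriction on memory. In our setting the output is a hidden Markov process, whose spectrum can be expressed through its transition matrix [13]. The closest general result is Karpelevič's description of the eigenvalues of $m$-state stochastic matrices by Farey fractions of order $m$ [6, 9]. Here it would have to be applied with $m$ as large as $2^k$. We show that the relevant order is $(1+o(1))k$.

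Several tools are borrowed. The martingale representation is that of Gordin and Lifšic [2]. Wrapping the input around a short cycle is used for extremal problems on sliding windows in [8, 10]. Markers come from finitary coding [7]. The quadratic form (6.1) is that of a rotated Laplacian, a device used to detect near-periodicity in [15].

Section 2 describes the model, section 3 poses the problem, and section 4 collects mixing estimates. The results are stated in section 5 and proved in sections 6 and 7. One combinatorial lemma is left to the Appendix.

## 2. Preliminaries

Let $\mathbb S_j=\{0,1\}^j$. The *environment* is a stationary binary Markov chain $\{X_t:t\in\mathbb Z\}$ of order $k^*$. Its state $S_t^*=(X_{t-k^*+1},\dots,X_t)$ has transition matrix $Q$. We write $q(s)$ for the probability that state $s$ is followed by a 1, and $\mathbb P(y)$ for the stationary probability of a word $y$.

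**Assumption 1.** *There is $q_0>0$ with $q_0\le q(s)\le1-q_0$ for all $s$, and $q$ is not constant.*

The first condition is the positivity assumption of [12]. If the second fails, every output is i.i.d.

A *system* of order $k\ge k^*$ has state $S_t=(X_{t-k+1},\dots,X_t)$. This is a Markov chain on the de Bruijn graph with vertex set $\mathbb S_k$. We denote its transition matrix by $P$ and its edges by $s\to s'$. We extend $q$ to $\mathbb S_k$ through the last $k^*$ bits, and put
$$p_k:=\min_{s\in\mathbb S_k}\mathbb P(s)\le2^{-k}.$$

At each state the system decides 0, 1 or REJECT. Only the set $A\subseteq\mathbb S_k$ where it decides 0 affects the output. We identify the system with $A$ and assume $A\neq\emptyset$. The bit $X_{t+1}$ is selected when $S_t\in A$. The bits selected from $X_1,\dots,X_n$ are denoted by $\Xi_1,\dots,\Xi_{\nu_n}$, where $\nu_n=\sum_{t=0}^{n-1}\mathbb I_A(S_t)$. Let
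$$\omega:=\mathbb P(S_0\in A),\qquad \beta:=\mathbb P(X_1=1\mid S_0\in A).$$

For complex functions on $\mathbb S_k$, the mean $\mathbb Eh$, the norm $\|h\|_1$ and the inner product $\langle h,h'\rangle=\mathbb E[h\overline{h'}]$ refer to the stationary distribution. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the environment and on the parameter $\varepsilon$ of Theorem 5.1.

## 3. Statement of the problem

For a frequency $\theta$, let $z=e^{2\pi\mathrm i\theta}$ and
$$F_n(\theta):=\sum_{l=1}^{\nu_n}(\Xi_l-\beta)z^{l-1}=\sum_{t=0}^{n-1}z^{\nu_t}\,\mathbb I_A(S_t)(X_{t+1}-\beta).$$
The phase advances with the position in the output. Define the *instability at frequency $\theta$*, and its worst case, by
$$\sigma_A^2(\theta):=\lim_{n\to\infty}\frac{\mathbb E|F_n(\theta)|^2}{n\omega},\qquad I_k(\theta):=\max_{\emptyset\ne A\subseteq\mathbb S_k}\sigma_A^2(\theta). \tag{3.1}$$
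Lemma 6.1 shows that the limit exists in $[0,\infty]$. An i.i.d. output has instability $\beta(1-\beta)$ at every frequency. By periodicity and conjugation it is enough to consider $0\le\theta\le1/2$.

Our aim is to find the growth of $I_k(\theta)$ in a fixed environment. An upper bound on it covers every decision function that training can produce. If $q<1/2$ everywhere, every $A$ comes from a decision function that equals the Bayes rule up to rejects. The maximum in (3.1) then ranges over the class used in section 8.4 of [12]. We do not claim that a typical training sample produces an extremal system.

## 4. Mixing

Since $Q^{k^*}$ is a positive matrix, there is $\kappa\in(0,1)$ such that
$$\left|\frac{Q^t(s,s')}{\mathbb P(s')}-1\right|\le C\kappa^t,\qquad s,s'\in\mathbb S_{k^*},\ t\ge0. \tag{4.1}$$
For large $k$ this gives $P^{2k}(s,s')\ge\mathbb P(s')/2$ on $\mathbb S_k$. Hence
$$P^{2k}h=\tfrac12\mathbb Eh+\tfrac12P'h, \tag{4.2}$$
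where $P'$ is stochastic and preserves the stationary distribution. If $\mathbb Eh=0$, then $\|h\|\le\|h-P^{2k}h\|+\frac12\|h\|$ in both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Telescoping gives, for every $h$ and in both norms,
$$\|h-\mathbb Eh\|\le4k\,\|h-Ph\|. \tag{4.3}$$

We also need a circular version of the environment. For large $m$, let $\tilde{\mathbb P}_m$ give each $m$-periodic binary sequence the probability
$$\frac1{\operatorname{tr}Q^m}\prod_{t=0}^{m-1}Q(S_t^*,S_{t+1}^*).$$
This law is shift invariant. Let $y$ be a word of length $j\in[k^*,m]$ whose first and last $k^*$ bits are $s'$ and $s''$. Summing over the remaining bits and using (4.1), we get
$$\frac{\tilde{\mathbb P}_m(y)}{\mathbb P(y)}=\frac{Q^{m-j+k^*}(s'',s')}{\mathbb P(s')\operatorname{tr}Q^m}=1+O(\kappa^{m-j}). \tag{4.4}$$

## 5. Result

The Farey fractions of order $m$ are the reduced fractions in $[0,1]$ with denominator at most $m$. Choose consecutive ones with $a/b\le\theta\le a'/b'$, and put
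$$x:=b\theta-a,\qquad x':=a'-b'\theta,\qquad \gamma_m(\theta):=xx'(x+x').$$
Thus $\gamma_m$ vanishes exactly at the Farey fractions of order $m$. Consecutive fractions satisfy $a'b-ab'=1$ and $b+b'>m$ [4, Chapter III]. It follows that
$$bx'+b'x=1,\qquad x+x'\le1,\qquad \gamma_m(\theta)\le 2/m. \tag{5.1}$$

**Theorem 5.1.** *Let Assumption 1 hold and let $0<\varepsilon\le1/4$. There are $c,C,k_0>0$ such that for all $k\ge k_0$ and all $1/k\le\theta\le1/2$,*
$$c\,\gamma_{\lceil(1+\varepsilon)k\rceil}(\theta)-e^{-ck}\ \le\ \frac1{I_k(\theta)}\ \le\ C\,\gamma_{\lfloor(1-\varepsilon)k\rfloor}(\theta)+e^{-ck}. \tag{5.2}$$
*The left inequality also holds for $0\le\theta<1/k$.*

The irrationality exponent $\mu(\theta)$ is the supremum of those $\mu$ for which $|\theta-a/b|<b^{-\mu}$ has infinitely many rational solutions. A number is badly approximable if $\inf_{a/b}b^2|\theta-a/b|>0$.

**Corollary 5.1.** *For every irrational $\theta\in(0,1/2)$,*
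$$\limsup_{k\to\infty}\frac{\ln I_k(\theta)}{\ln k}=\mu(\theta)+1.$$
*If $\mu(\theta)=2$, then $I_k(\theta)=k^{3+o(1)}$. If $\theta$ is badly approximable, then $I_k(\theta)=\Theta(k^3)$.*

The case $\mu(\theta)=2$ includes almost every $\theta$ and, by Roth's theorem [14], every algebraic irrational.

The order $k$ of the Farey fractions is asymptotically exact. Suppose $\theta\in(0,1/2]$ has reduced denominator $v$. If $v\le(1-\varepsilon)k$, then (5.2) gives $I_k(\theta)\ge e^{ck}$. If $\lceil(1+\varepsilon)k\rceil<v\le k^2$, then $x,x'\ge1/v$ and (5.2) gives $I_k(\theta)\le Cv^3$.

At a fixed rational frequency the error terms in (5.2) dominate. The next theorem settles that case.

**Theorem 5.2.** *Let Assumption 1 hold, and let $\theta=a/b$ be in lowest terms with $b\ge2$.*

*(i) For $k\ge2b+C$, some system has $\liminf_n\mathbb E|F_n(\theta)|^2/n^2>0$. In particular $I_k(\theta)=\infty$.*

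*(ii) Every system with $\sigma_A^2(\theta)<\infty$ satisfies*
$$\sigma_A^2(\theta)\le2+\frac{200\,b^2}{q_0\,p_k}.$$

*(iii) There is $c_\theta>0$, depending only on $\theta$ and the environment, such that for all large $k$ some system has $\omega\ge c_\theta$ and*
$$\frac{c_\theta}{p_k}\le\sigma_A^2(\theta)<\infty.$$

For comparison, (4.3) and Lemma 6.1 give the standard bound $\sigma_A^2(0)\le2+16k$ for large $k$. The sum of $\Xi_l-\beta$ over odd $l$ equals $\frac12(F_n(0)+F_n(\frac12))$. Take the system in (iii) with $\theta=1/2$, and divide this sum by its expected number of terms. As $n\to\infty$, the resulting frequency error has root mean square of order
$$(p_kn)^{-1/2}\ge\sqrt{2^k/n}.$$

## 6. Proof of Theorem 5.1

### 6.1. Summary of main steps

Section 6.2 expresses the instability through the solution of a linear equation. Section 6.3 shows that $\gamma_m(\theta)$ measures how close $\mathbb Ez^N$ can be to 1, relative to $\mathbb EN$, for a random integer $0\le N\le m$.

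Both bounds reduce to this fact. In section 6.4, $N$ is the number of selections in one period of a circular environment slightly longer than $k$. In section 6.5, it is the length of a burst of selections triggered by a rare word.

### 6.2. A martingale representation

Define
$$(Tf)(s):=z^{\mathbb I_A(s)}(Pf)(s),\qquad g(s):=\mathbb I_A(s)(q(s)-\beta),$$
and
$$\mathcal E(f):=\mathbb E\left|z^{\mathbb I_A(S_0)}f(S_1)-f(S_0)\right|^2=2\operatorname{Re}\langle f-Tf,f\rangle. \tag{6.1}$$
The operator $T$ does not increase $\|\cdot\|_1$, and $T^tf(s)=\mathbb E[z^{\nu_t}f(S_t)\mid S_0=s]$.

**Lemma 6.1.** *(i) If $f-Tf=g$ and $H=\|f\|_\infty$, then*
$$\left|\sigma_A(\theta)-\sqrt{\mathcal E(f)/\omega}\right|\le1,\qquad\mathcal E(f)\le2\omega H,\qquad\sigma_A^2(\theta)\le2+4H.$$

*(ii) If $f-Tf=g$ has no solution, then $\liminf_n\mathbb E|F_n|^2/n^2>0$.*

*(iii) If $I-T$ is singular, then $z^N=1$ whenever $N$ is the number of visits to $A$ along a closed walk. In this case $\theta$ is rational with denominator at most $k$.*

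*Proof.* (i) The variables
$$D_t=\mathbb I_A(S_t)(X_{t+1}-\beta)+z^{\mathbb I_A(S_t)}f(S_{t+1})-f(S_t)$$
have mean zero given the input up to time $t$, and
$$\sum_{t=0}^{n-1}z^{\nu_t}D_t=F_n+z^{\nu_n}f(S_n)-f(S_0).$$
By orthogonality, $\omega\sigma_A^2=\mathbb E|D_0|^2$. The first term of $D_0$ has second moment at most $\omega$, which gives the first inequality. The second follows from (6.1) and $|g|\le\mathbb I_A$. The third follows from the first two.

(ii) Choose $\chi$ orthogonal to the range of $I-T$ with $\langle g,\chi\rangle\ne0$. Then
$$\mathbb E\big[F_n\overline{\chi(S_0)}\big]=\sum_{t=0}^{n-1}\langle T^tg,\chi\rangle=n\langle g,\chi\rangle,$$
and the Cauchy–Schwarz inequality gives the claim.

(iii) If $Tf=f\ne0$, then $\mathcal E(f)=0$, so $f(s)=z^{\mathbb I_A(s)}f(s')$ on every edge. Thus $|f|$ is a nonzero constant, and $z^N=1$ on closed walks. The rotations of any word in $A$ form a closed walk with $1\le N\le k$. □

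### 6.3. Two estimates for Farey fractions

**Lemma 6.2.** *(i) Every random variable $N$ with values in $\{0,\dots,m\}$ satisfies*
$$\gamma_m(\theta)\,\mathbb EN\le2\,|1-\mathbb Ez^N|.$$

*(ii) Let $m\ge2$, $1/(2m)\le\theta\le1/2$ and $0<\delta<1$. There is a random variable $N$, taking at most three values in $\{1,\dots,m\}$, for which $w=1-\mathbb Ez^N$ satisfies*
$$\operatorname{Re}w\ge\delta,\qquad|w|\le3\operatorname{Re}w,\qquad|w|\le20\,(\gamma_m(\theta)+\delta)\,\mathbb EN.$$

*Proof.* For $|y|\le1/2$ we have
$$1-\cos2\pi y\ge8y^2,\qquad\left|1-e^{2\pi\mathrm iy}+2\pi\mathrm iy\right|\le2\pi^2y^2. \tag{6.2}$$

(i) Let $j$ be an integer nearest to $N\theta$, and put $y=N\theta-j$ and $w=1-\mathbb Ez^N$. By (6.2), $\mathbb Ey^2\le|w|/8$ and $|\mathbb Ey|\le|w|$.

Since $a'b-ab'=1$, there are integers $u,v$ with $(N,j)=u(b,a)+v(b',a')$. Then $y=ux-vx'$. Also $uv\le0$, because $0\le N<b+b'$.

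Put $\lambda=bx'^2-b'x^2$. By (5.1),
$$|\lambda|\le1,\qquad \gamma_mb-\lambda x=x^2,\qquad\gamma_mb'+\lambda x'=x'^2.$$
Therefore
$$\gamma_mN-\lambda y=ux^2+vx'^2\le u^2x^2+v^2x'^2\le y^2.$$
Taking expectations gives $\gamma_m\mathbb EN\le\frac98|w|$.

(ii) Choose the neighbors with $a'/b'\le1/2$. Then $x\le1/b'\le1/2$. If $b\ge2$, then $x'\le1/b\le1/2$. If $b=1$, then $x'=1-m\theta\le1/2$.

Let $N_0$ equal $b$ or $b'$ with probabilities proportional to $x'$ and $x$, respectively. The corresponding error $y\in\{x,-x'\}$ has mean zero and second moment $xx'$, and $\mathbb EN_0=1/(x+x')$. By (6.2), $w_0=1-\mathbb Ez^{N_0}$ satisfies
$$\operatorname{Re}w_0\ge8xx',\qquad|w_0|\le2\pi^2xx'=2\pi^2\gamma_m\mathbb EN_0.$$
The least $j$ with $j\theta\ge1/4$ satisfies $j\le m$ and $j\theta\le3/4$. Hence $\operatorname{Re}(1-z^j)\ge1$, while $|1-z^j|\le2$. Take $N=j$ with probability $\delta$ and $N=N_0$ otherwise. □

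### 6.4. Bounding the instability from above

Let $m=\lceil(1+\varepsilon)k\rceil$. We show that for large $k$ every system satisfies
$$\gamma_m(\theta)\le C\left(\sigma_A^{-2}(\theta)+\kappa^{\varepsilon k/2}\right). \tag{6.3}$$
We may assume $\gamma_m(\theta)>0$. By Lemma 6.1(iii), the equation $f-Tf=g$ then has a solution. Put $H=\|f\|_\infty$ and $M=\|f\|_1$. The equation implies
$$|f|\le P|f|+\mathbb I_A. \tag{6.4}$$
Iterating $2k$ times and using (4.2) gives $H\le\frac12M+\frac12H+2k$, so $H\le M+4k$.

If $M\le4k$, then $\sigma_A^2\le2+32k$, and (6.3) follows from (5.1). From now on assume $M>4k$, so that $H\le2M$.

#### 6.4.1. The phase on a short interval

The function $|f|-P|f|$ has mean zero and is at most $\mathbb I_A$. Its $\|\cdot\|_1$ norm is therefore at most $2\omega$. Let $\phi=f/|f|$, with $\phi=1$ at the zeros of $f$. By (4.3),
$$\|\phi-f/M\|_1=\frac{\big\||f|-M\big\|_1}{M}\le\frac{8k\omega}M. \tag{6.5}$$
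The function $f-Pf$ vanishes outside $A$, so $\|f-Pf\|_1\le2H\omega\le4M\omega$. A second use of (4.3), together with (6.5), gives
$$\|\phi-\mathbb Ef/M\|_1\le Ck\omega. \tag{6.6}$$

For $1\le j\le k$, consider the variable of modulus one
$$R=\overline{\phi(S_0)}\,z^{\nu_j}\,\phi(S_j).$$
Since $\|T^jf-f\|_1\le j\|g\|_1\le k\omega$, inequality (6.5) yields
$$|\mathbb ER-1|\le\|T^j\phi-\phi\|_1\le\frac{17k\omega}M. \tag{6.7}$$
By (6.6) we also have
$$\mathbb E|R-1|\le2\,\mathbb P(\nu_j>0)+\mathbb E|\phi(S_j)-\phi(S_0)|\le Ck\omega. \tag{6.8}$$

#### 6.4.2. The phase around a circle

Run the system on a sequence with law $\tilde{\mathbb P}_m$, and write $\tilde{\mathbb E}$ for expectation under this law. Let $N\in\{0,\dots,m\}$ count the selections in one period. By (4.4), $\tilde{\mathbb E}N\ge m\omega/2$.

Cut the period into $r\le C$ consecutive intervals, each of length at most $\varepsilon k/2$. Let $R_1,\dots,R_r$ be the corresponding translates of $R$. The factors $\phi$ cancel around the circle, so
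$$R_1\cdots R_r=z^N.$$
Each $R_i$ depends on at most $k+\varepsilon k/2$ consecutive bits. Applying (4.4) to $R_i-1$, and then (6.7) and (6.8), we obtain
$$|\tilde{\mathbb E}R_i-1|\le\rho:=Ck\omega\left(M^{-1}+\kappa^{\varepsilon k/2}\right).$$
As $|R_i|=1$, this also gives $\tilde{\mathbb E}|R_i-1|^2=2\operatorname{Re}\tilde{\mathbb E}(1-R_i)\le2\rho$.

Telescoping the product shows that
$$\Big|R_1\cdots R_r-1-\sum_i(R_i-1)\Big|\le\sum_{i<i'}|R_i-1|\,|R_{i'}-1|.$$
By the Cauchy–Schwarz inequality, $|\tilde{\mathbb E}z^N-1|\le r\rho+r(r-1)\rho=r^2\rho$. Lemma 6.2(i) now gives
$$\gamma_m(\theta)\,\frac{m\omega}2\le2r^2\rho.$$
The factor $\omega$ cancels, leaving $\gamma_m(\theta)\le C(M^{-1}+\kappa^{\varepsilon k/2})$. Since $\sigma_A^2\le2+8M\le10M$, this proves (6.3).

### 6.5. Bounding the instability from below

We use the following fact twice. For complex numbers $\Delta_i$ there are signs such that
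$$\Big|\sum_i\pm\Delta_i\Big|\ge\frac12\sum_i|\Delta_i|. \tag{6.9}$$
To obtain them, align either the real parts or the imaginary parts.

#### 6.5.1. Programs

A *program* of length $N$ is a deterministic procedure that selects exactly $N$ bits. Each of its decisions is based on the initial state of the environment and the bits read so far. If it selects $\xi_1,\dots,\xi_N$, its *amplitude* is $V=\sum_{l=1}^N\xi_lz^{l-1}$.

**Lemma 6.3.** *There are an integer $L\ge k^*$ and a number $c_0>0$, depending only on the environment, with the following property. For every $\theta$ and all integers $N,J\ge1$, there are two programs of length $N$ that finish within $N+L\lceil N/J\rceil$ steps and whose amplitudes satisfy*
$$|\mathbb EV^+-\mathbb EV^-|\ge c_0\lceil N/J\rceil$$
*for every initial distribution.*

*Proof.* On functions on $\mathbb S_{k^*}$ modulo constants, use the norm $\operatorname{osc}h=\max_{s,s'}|h(s)-h(s')|$. In this norm $\|Q\|\le1$, and $C_1:=\sum_{i\ge0}\|Q^i\|$ is finite by (4.1).

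Selecting $j$ consecutive bits, starting in state $s$, gives mean amplitude $\psi_j(s)$, where $\psi_j=\sum_{i=0}^{j-1}z^iQ^iq$. We have
$$(I-zQ)\psi_j=(I-z^jQ^j)q,\qquad\|(I-z^jQ^j)^{-1}\|\le C_1.$$
Hence, uniformly in $j$ and $\theta$,
$$c_1:=\frac{\operatorname{osc}q}{2C_1}\le\operatorname{osc}\psi_j\le C_1.$$
Assumption 1 makes $c_1$ positive.

A *stage* with target $s$ waits for the environment to enter $s$, giving up after $L$ steps, and then selects the next $j$ bits. From any state, the wait fails with probability at most $(1-q_0^{k^*})^{\lfloor L/k^*\rfloor}$. Fix $L$ so that this is at most $c_1/(8C_1)$. The mean amplitude of the stage is then within $c_1/8$ of $\psi_j(s)$.

Divide the $N$ selections into $r=\lceil N/J\rceil$ nonempty stages. For each stage choose two targets whose values of $\psi_j$ differ by at least $c_1$, and give one to each program. The phase at which a stage starts is deterministic and is the same in both programs. By (6.9), the targets can be assigned so that the phase-weighted differences add up to at least $c_1r/2$ in modulus. Failed waits change this by at most $c_1r/4$. Take $c_0=c_1/4$. □

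#### 6.5.2. The system

Let $1/k\le\theta\le1/2$ with $k$ large, and put
$$m=\lfloor(1-\varepsilon)k\rfloor,\qquad\ell=\lfloor\varepsilon k/5\rfloor,\qquad J=\lceil5L/\varepsilon\rceil.$$
Since $m\ge k/2$, Lemma 6.2(ii) applies. Let $N^\circ$ be the variable it provides, with $\delta$ to be fixed below.

We first describe an ideal burst. Draw $N^\circ$ and an independent sign, which is $+$ with probability $p\in\{1/4,3/4\}$. Run the corresponding program of Lemma 6.3 on an independent stationary environment, and call its amplitude $V^\circ$.

Let $\Delta(j)$ be the difference of the two mean amplitudes at length $j$, so that $|\Delta(j)|\ge cj$. By (6.9), we may interchange the programs at some lengths to obtain $|\mathbb E\Delta(N^\circ)|\ge c\,\mathbb EN^\circ$. The two choices of $p$ give values of $\mathbb EV^\circ$ that differ by $\frac12\mathbb E\Delta(N^\circ)$. For one of them, therefore,
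$$|\mathbb EV^\circ|\ge c\,\mathbb EN^\circ. \tag{6.10}$$
The randomness of the sign also gives, for every function $G$,
$$\mathbb E|V^\circ-G(N^\circ)|^2\ge\tfrac3{16}\mathbb E|\Delta(N^\circ)|^2\ge c\,\mathbb E(N^\circ)^2. \tag{6.11}$$

The actual system takes its randomness from the input. Call $0^{\ell-1}1$ the *marker*. Two occurrences of it cannot overlap. Whenever a marker is completed, the system abandons any unfinished work and does the following.

1. It reads $\ell$ bits without selecting, and uses them to choose a length and a sign.
2. It skips $\ell$ more bits.
3. It runs the chosen program, and then selects nothing until the next marker.

The marker and these steps occupy at most $3\ell+m+L\lceil m/J\rceil\le k$ bits. Thus every decision is a function of the last $k$ bits, and we have defined a system $A\subseteq\mathbb S_k$.

Let $(N,V)$ be the number and the amplitude of the bits selected between two successive marker completions. We compare this pair with the ideal one.

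- Every word in step 1 has conditional probability at most $(1-q_0)^\ell$. We can therefore assign the words to the at most six outcomes so that their law is within $O((1-q_0)^\ell)$ of the ideal law.
- After step 2, the conditional law of the environment's state is within $O(\kappa^\ell)$ of the stationary law.
- A new marker interrupts the procedure with probability at most $k(1-q_0)^\ell$.

So $(N,V)$ and $(N^\circ,V^\circ)$ can be coupled to agree with probability at least $1-e^{-c_2k}$, where $c_2>0$ does not depend on $\theta$ or $\delta$. Fix $\delta=e^{-c_2k/2}$.

The number $w=1-\mathbb Ez^N$ is within $2\delta^2$ of its ideal value, whose real part is at least $\delta$. Also $|V|\le N\le k$ and $N^\circ\ge1$. Lemma 6.2(ii) and (6.10) therefore give, for large $k$,
$$\operatorname{Re}w\ge|w|/4>0,\qquad|w|\le C(\gamma_m(\theta)+\delta)\,\mathbb EN,\qquad|\mathbb EV|\ge c\,\mathbb EN. \tag{6.12}$$
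Likewise, for every function $G$,
$$\mathbb E|V-G(N)|^2\ge c\,\mathbb EN^2\ge c\,\mathbb E|V|^2. \tag{6.13}$$
Indeed, projecting $G$ onto the disc of radius $k$ cannot increase the left side. After this projection, the coupling changes (6.11) by at most $4k^2\delta^2$.

#### 6.5.3. Its instability

A marker determines the state of the environment and restarts the system. Successive pairs $(N_i,V_i)$ are therefore i.i.d. Put
$$h=\frac{\mathbb EV}w,\qquad D=V+(z^N-1)h,$$
so that $\mathbb ED=0$.

Let $K_n$ count the markers completed at times $0,\dots,n-1$. Multiply each of $D_1,\dots,D_{K_n}$ by the phase $z^{\nu_t}$ at the time $t$ of its marker. The terms containing $h$ telescope. The contribution of $\beta$ to $F_n$ is bounded because $z\ne1$. Hence the sum of these products differs from $F_n$ by a quantity bounded uniformly in $n$.

The event $\{K_n\ge i\}$ is determined at the $i$th marker. By orthogonality, the sum has second moment $\mathbb EK_n\,\mathbb E|D|^2$. By Wald's identity, $n\omega=\mathbb EK_n\,\mathbb EN+O(1)$. Thus
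$$\sigma_A^2(\theta)=\frac{\mathbb E|D|^2}{\mathbb EN}.$$
Inequality (6.13) gives $\mathbb E|V|^2\le C\,\mathbb E|D|^2$, and so
$$2|h|^2\operatorname{Re}w=\mathbb E|D-V|^2\le C\,\mathbb E|D|^2.$$
With (6.12), we conclude that
$$\sigma_A^2(\theta)\ge c\,\frac{|\mathbb EV|^2\operatorname{Re}w}{|w|^2\,\mathbb EN}\ge c\,\frac{\mathbb EN}{|w|}\ge\frac c{\gamma_m(\theta)+\delta}. \tag{6.14}$$

### 6.6. Combining

After decreasing $c$, inequality (6.3) gives the left side of (5.2) and inequality (6.14) gives the right side. This proves Theorem 5.1. □

To prove Corollary 5.1, take $\varepsilon=1/4$ and allow constants to depend on $\theta$ and on the exponent $\tau$ below. Suppose that $|j\theta-i|\ge cj^{-\tau}$ for all integers $j\ge1$ and $i$. This holds for every $\tau>\mu(\theta)-1$, and for $\tau=1$ if $\theta$ is badly approximable.

Then $\min(x,x')\ge cm^{-\tau}$, while $\max(x,x')\ge1/(2m)$ by (5.1). In the other direction, one of the denominators, say $b'$, exceeds $m/2$. Then $x\le2/m$, which forces $b\ge cm^{1/\tau}$ and hence $x'\le1/b\le Cm^{-1/\tau}$. Therefore
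$$cm^{-\tau-2}\le\gamma_m(\theta)\le Cm^{-3/\tau}.$$
By Theorem 5.1, this proves everything except the lower bound on the limit superior when $\mu(\theta)>2$.

For that, let $1<\tau<\mu(\theta)-1$. Infinitely many reduced fractions satisfy $|b\theta-a|<b^{-\tau}$. Each lies within $b^{-2}$ of $\theta$, so it is a neighbor of $\theta$ among the Farey fractions of order $b$. By (5.1), $\gamma_b(\theta)\le2b^{-\tau-2}$. Choosing $k$ with $\lfloor3k/4\rfloor=b$ gives $I_k(\theta)\ge ck^{\tau+2}$ for infinitely many $k$. □

## 7. Proof of Theorem 5.2

Throughout this section $\theta=a/b$. Call $A$ *$b$-periodic* if every closed walk visits $A$ a multiple of $b$ times. Since the graph is strongly connected, this is equivalent to the existence of a function $\chi$ of modulus one with
$$\chi(s)=z^{\mathbb I_A(s)}\chi(s')\quad\text{for every edge }s\to s'. \tag{7.1}$$
Such a function satisfies $T\chi=\chi$ and is orthogonal to the range of $I-T$.

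### 7.1. Bounding the finite values from above

**Lemma 7.1.** *If $A$ is not $b$-periodic, or if $f$ has a zero, then*
$$\mathcal E(f)\ge\frac{q_0p_k}{25b^2}\,\|f\|_\infty^2.$$

*Proof.* We may assume $\|f\|_\infty=1$. Put
$$\eta^2=\sum_{s\to s'}\left|z^{\mathbb I_A(s)}f(s')-f(s)\right|^2.$$
Every edge has stationary probability at least $q_0p_k$, so $\mathcal E(f)\ge q_0p_k\eta^2$. It suffices to show that if $\eta\le1/(5b)$, then $f$ has no zero and $A$ is $b$-periodic.

Start at any state and append $k$ fair random bits. The edge used at step $t$ is uniform on a set of $2^t$ edges. By the Cauchy–Schwarz inequality, the expected absolute change of $|f|$ at that step is at most $2^{-t/2}\eta$. The final state is uniform on $\mathbb S_k$. Hence every value of $|f|$ lies within $\eta\sum_{t\ge1}2^{-t/2}\le\frac52\eta$ of its uniform average, and
$$|f|\ge1-5\eta\ge1/2.$$

For an edge $e=(s\to s')$, let $2\pi y(e)\in[-\pi,\pi]$ be an argument of $z^{\mathbb I_A(s)}f(s')/f(s)$. Since $|f|\ge1/2$, this edge contributes at least $\sin^2\pi y(e)\ge4y(e)^2$ to $\eta^2$. Along a closed walk with $N$ visits to $A$, the sum of $y$ is congruent to $N\theta$ modulo 1.

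Thus $by$ has an integer sum along every closed walk, and $\sum_e(by(e))^2\le1/100$. By Lemma A.1 all these sums are zero. So $N\theta$ is always an integer, which means that $A$ is $b$-periodic. □

Now suppose $\sigma_A^2(\theta)<\infty$. By Lemma 6.1(ii), the equation $f-Tf=g$ has a solution. If $A$ is $b$-periodic, subtract a multiple of $\chi$ so that the solution has a zero. In either case, Lemmas 7.1 and 6.1(i) give, with $H=\|f\|_\infty$,
$$\frac{q_0p_k}{25b^2}H^2\le\mathcal E(f)\le2H.$$
Hence $H\le50b^2/(q_0p_k)$. Part (ii) follows from $\sigma_A^2\le2+4H$.

### 7.2. A perfect rhythm

Let $\ell=b+L$ and $k\ge2\ell$. Apply Lemma 6.3 with $N=J=b$, starting from the state at the end of the marker $0^{\ell-1}1$. At least one of the two programs has $\mathbb EV\ne0$. Let $A_0$ be the system that runs this program immediately after each marker and selects nothing else. Write $T_0$ and $g_0$ for the corresponding $T$ and $g$.

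The program finishes within $\ell$ steps, and markers are completed at least $\ell$ steps apart. So it is never interrupted, and it finishes before its marker leaves the window.

Let $r(s)$ count the selections made since the latest marker visible in $s$, with $r(s)=0$ if none is visible. On every edge,
$$r(s')\equiv r(s)+\mathbb I_{A_0}(s)\pmod b.$$
Thus $\chi=z^{-r}$ satisfies (7.1). Grouping the selected bits by their marker and using $\sum_{l=0}^{b-1}z^l=0$, we find
$$\alpha:=\langle g_0,\chi\rangle=\mathbb P(0^{\ell-1}1)\,\mathbb EV\ne0.$$
So $g_0$ is not in the range of $I-T_0$, and Lemma 6.1(ii) proves part (i). Neither $\alpha$ nor the selection rate of $A_0$ depends on $k$.

### 7.3. Changing one decision

Choose $s_0\in\mathbb S_k$ with $\mathbb P(s_0)=p_k$, and let $A=A_0\,\triangle\,\{s_0\}$. As $k\to\infty$, the quantities $\omega$ and $\beta$ converge to those of $A_0$. Hence $\omega$ is bounded away from zero, $\|g-g_0\|_1\to0$, and $|\langle g,\chi\rangle|\ge|\alpha|/2$ for large $k$.

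A shortest closed walk through $s_0$ passes through it once, so its number of visits to $A$ is $\pm1$ modulo $b$. Thus $A$ is not $b$-periodic. By Lemma 6.1, the equation $f-Tf=g$ has a solution and $\sigma_A^2(\theta)$ is finite.

Since $\chi$ is orthogonal to $f-T_0f$, and $(T_0-T)f$ vanishes outside $s_0$,
$$\frac{|\alpha|}2\le|\langle g,\chi\rangle|=|\langle(T_0-T)f,\chi\rangle|\le2p_k\|f\|_\infty.$$
Lemma 7.1 now gives
$$\mathcal E(f)\ge\frac{q_0|\alpha|^2}{400\,b^2\,p_k}.$$
By Lemma 6.1(i), $\sigma_A(\theta)\ge\sqrt{\mathcal E(f)}-1$. As $p_k\to0$, this proves part (iii). □

## Appendix

A *periodic sum* of a function $\xi:\mathbb S_j\to\mathbb R$ is its sum over the $j$-bit windows that start in one period of a periodic binary sequence. If words of length $j$ are viewed as edges of the de Bruijn graph on $\mathbb S_{j-1}$, these are its sums along closed walks.

**Lemma A.1.** *If all periodic sums of $\xi:\mathbb S_j\to\mathbb R$ are integers and $\sum_{y\in\mathbb S_j}\xi(y)^2<1/4$, then all its periodic sums are zero.*

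*Proof.* We use induction on $j$. For $j=1$, the constant sequences show that $\xi(0)$ and $\xi(1)$ are integers, so both are zero.

Let $j\ge2$. The graph on $\mathbb S_{j-1}$ is strongly connected and $\xi$ has integer sums along its closed walks. Hence there is a function $\varphi$ with
$$\xi(y_1\cdots y_j)\equiv\varphi(y_2\cdots y_j)-\varphi(y_1\cdots y_{j-1})\pmod1.$$
For each $y\in\mathbb S_{j-2}$, it follows that
$$\xi(0y0)-\xi(0y1)-\xi(1y0)+\xi(1y1)$$
is an integer. By the Cauchy–Schwarz inequality its absolute value is less than 1, so it is zero.

We can therefore write $\xi(uyv)=\xi_1(uy)+\xi_2(yv)$ for all bits $u,v$, where
$$\xi_2(yv)=\tfrac12\big(\xi(0yv)+\xi(1yv)\big),\qquad\xi_1(0y)=-\xi_1(1y).$$
The cross terms cancel when we square and sum, which gives
$$\sum_{\mathbb S_j}\xi^2=2\sum_{\mathbb S_{j-1}}\xi_1^2+2\sum_{\mathbb S_{j-1}}\xi_2^2\ge\sum_{\mathbb S_{j-1}}(\xi_1+\xi_2)^2.$$
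The function $\xi_1+\xi_2$ on $\mathbb S_{j-1}$ has the same periodic sums as $\xi$, and the induction hypothesis applies to it. □
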